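# The Price of Delay: A Log-Squared Law for Learning Sparse Credit from Weakly Dependent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal credit assignment estimates which later rewards each action changes. The cost of learning this estimate is hard to assess, because the action–reward pairs of a trajectory overlap and standard arguments lose a factor $D$ when delays reach $D$. We determine this cost under two conditions: (i) each action changes the means of at most $m$ rewards, as described by some member of a finite class $\mathcal C$, and (ii) given the past, future rewards are jointly sub-Gaussian with dependence level $\kappa\ge m$. No Markov, mixing or reset assumption is needed. From one trajectory of any length, least squares recovers the advantages at the visited states with total squared error $O(m\kappa\log^2 D\,\log|\mathcal C|)$. This rate, including the squared logarithm, is minimax optimal when $\kappa\le\sqrt D/2$ and the trajectory has at least $D\log_2|\mathcal C|$ steps. Pooling over delays can cost $\Omega(D\log|\mathcal C|)$ even when $m=\kappa=1$. The same technique gives a polylogarithmic guarantee for learned hindsight classifiers, under multiplicative forms of the two conditions. For policies with sparse credit and weakly dependent rewards, it also gives a trust-region bound that is logarithmic in the horizon.

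## 1 Introduction

An agent that acts and is rewarded at every step must work out which rewards belong to which actions. REINFORCE (Williams, 1992) credits an action with all later rewards, so every unrelated reward adds noise. Hindsight methods instead learn how an action changes the probability of each later outcome (Harutyunyan et al., 2019; Meulemans et al., 2023). Their promise is that a consequence arriving much later should be nearly as easy to learn as an immediate one.

Our starting point is HDCA (Anonymous, 2027), which resolves credit by source time and delay (Appendix A reviews other work). Its analysis treats hindsight tuples as conditionally independent (Theorem 3.2.1 there) and the errors of distinct pairs as uncorrelated (Assumption E.5.3). Its bias bound multiplies the squared horizon by a learning error whose decay is assumed. Two questions remain.

**(Q1) The cost of delay.** Under delays of length $D$, about $D$ actions await their consequences at any moment, and the same random events can affect them all. Does a trajectory of $N$ steps count as $N$ samples or as $N/D$?

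**(Q2) The cost of pooling.** Pooling over delays weakens one particular estimator. Is that loss unavoidable for every estimator that relies on pooled information?

**Contributions.** For sparse, realizable credit and weakly dependent rewards, we show that the answer to Q1 is $N/\log^2D$, with matching upper and lower bounds (Theorems 3.2.1 and 4.1.1). The answer to Q2 is yes: pooled information can be worth only $N/D$ samples (Theorem 4.2.1). Resolving the delay therefore improves the dependence on $D$ exponentially.

The upper bound follows from an exponential inequality for overlapping pairs, which needs no decoupling assumption (Theorem 3.1.2). We extend the argument to hindsight classifiers (Section 3.3) and to policy improvement (Section 3.4).

## 2 Background and Notation

We observe one trajectory with steps $t=0,\dots,N-1$, on standard Borel spaces. Several episodes may be concatenated. The sigma-field $\mathcal F_t$ holds the history up to and including the state $S_t$. Given $\mathcal F_t$, the action $A_t$ is drawn from a known distribution $\pi_t$ with full support on a finite set $\mathcal A$. Both $A_t$ and the reward $R_t\in[0,1]$ are $\mathcal F_{t+1}$-measurable. The law $P$ of the trajectory is otherwise arbitrary.

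We write $|\cdot|$ for the Euclidean norm and $\lesssim$ for inequality up to a universal constant. Let $R=(R_0,\dots,R_{N-1})$ and $M_t=\mathbb E[R\mid\mathcal F_t]$. The *delay-resolved credit* of action $a$ is the vector

$$C^\star_t(a)=\mathbb E[R\mid \mathcal F_t,A_t=a]-M_t .$$

Its coordinate $t+z$ is the effect at delay $z$, which is the target of HDCA's credit-reconstruction metric. A bar denotes the sum of coordinates, so $\bar C^\star_t(a)$ is the advantage.

A *credit model* $f$ specifies $\mathcal F_t$-measurable vectors $f_t(a)\in[-1,1]^N$ with $\sum_a\pi_t(a)f_t(a)=0$. It has *width* $m$ and *reach* $D\ge 2$ if, for each $t$, these vectors vanish outside a common set of at most $m$ coordinates in $\{t,\dots,t+D\}$. This set may depend on the history and on the model, so the relevant delays need not be known. For vector-valued or scalar-valued $f$, put

$$\|f\|^2=\sum_t\sum_a\pi_t(a)|f_t(a)|^2,\qquad L=1+\lceil\log_2D\rceil .$$

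The norm is a sum over the trajectory. A bound that does not grow with $N$ therefore means a per-step error of order $1/N$.

**Assumption 2.1 (Reward dependence $\kappa$).** For every $t$ and every $c\in\mathbb R^N$,

$$\mathbb E\big[\exp\langle c,R-M_t\rangle\,\big|\,\mathcal F_t\big]\le\exp(\kappa|c|^2/8).$$

This restricts how future rewards depend on each other. Their dependence on the past may last arbitrarily long. By Hoeffding's lemma, the assumption holds whenever the remaining rewards split, given $\mathcal F_t$, into independent groups of size at most $\kappa$. For example:

- HDCA's `Delay Dilution` task has $\kappa=1$ at every length.
- Independent tasks interleaved on a fixed schedule, each with at most $\kappa$ reward times, satisfy it if the policy treats the tasks separately. Their delays and internal dynamics are unrestricted.
- Independent episodes of length $T$ always satisfy it with $\kappa=T$.

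## 3 Method

Section 3.1 shows that overlapping pairs concentrate almost as well as independent ones. Sections 3.2 and 3.3 derive learning guarantees, and Section 3.4 turns to policy improvement.

### 3.1 Concentration of Overlapping Pairs

The main tool bounds how much the credit of all actions can move when the trajectory law changes.

**Lemma 3.1.1 (Stability of credit).** *Under Assumption 2.1, let $Q$ be any law with $\mathrm{KL}(Q\|P)<\infty$. Define*

$$d_t=\mathbb E_Q[R-M_{t+1}\mid\mathcal F_{t+1}]-\mathbb E_Q[R-M_{t+1}\mid\mathcal F_t],$$

*and let $\Pi_t$ project onto coordinates $t,\dots,t+D$. Then*

$$\sum_t\mathbb E_Q|\Pi_td_t|^2\le\tfrac12\kappa L^2\,\mathrm{KL}(Q\|P).$$

Bounding each $d_t$ separately would charge the same divergence to about $D$ source times. We instead cut the delay window into $L$ dyadic pieces. At each scale, source times that share a piece receive orthogonal parts of one vector, so that piece is charged once.

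For a credit model $\phi$, define the centered sum over source–reward pairs

$$Z(\phi)=\sum_t\Big(\langle\phi_t(A_t),R\rangle-\mathbb E\big[\langle\phi_t(A_t),R\rangle\mid\mathcal F_t\big]\Big).$$

**Theorem 3.1.2 (Exponential inequality with look-ahead).** *Suppose Assumption 2.1 holds, and let $\phi$ have width $m\le\kappa$ and reach $D$. With $\Lambda=20\kappa L^2$,*

$$\mathbb E\exp\big(\lambda Z(\phi)-\Lambda\lambda^2\|\phi\|^2\big)\le1\qquad\text{for }0\le\lambda\le1/\Lambda .$$

Both results are proved in Appendix B. The summands of $Z$ look $D$ steps ahead and are not martingale differences. The usual remedy, splitting time into $D+1$ residue classes, gives this inequality with $\Lambda$ of order $mD$.

### 3.2 Learning Delay-Resolved Credit

Given a finite class $\mathcal C$, we use the least-squares estimator

$$\widehat f\in\arg\min_{f\in\mathcal C}\Big\{\|f\|^2-2\sum_t\langle f_t(A_t),R\rangle\Big\}.\tag{1}$$

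It requires no value function, transition model or knowledge of $\kappa$.

**Theorem 3.2.1 (Log-squared cost of delay).** *Suppose Assumption 2.1 holds and all models in $\mathcal C$ have width $m\le\kappa$ and reach $D$. For any fixed $f^\circ\in\mathcal C$, with probability at least $1-\delta$,*

$$\|\widehat f-C^\star\|^2\le3\|f^\circ-C^\star\|^2+1280\,\kappa L^2\log(|\mathcal C|/\delta).$$

*If $C^\star\in\mathcal C$, the estimated advantages satisfy*

$$\mathbb E\big\|\bar{\widehat f}-\bar C^\star\big\|^2\lesssim m\kappa L^2\log(2|\mathcal C|).$$

The proof is in Appendix C. The first bound allows a misspecified class. Neither bound limits how many actions influence one reward, or how those actions interact.

### 3.3 Learning the Hindsight Posterior

Hindsight methods predict the action from the outcome. Let $U_k$ be an $\mathcal F_{k+1}$-measurable outcome encoding. Let $\mathcal J$ be a finite set of at least two pairs $j=(k,u)$, where $u$ is a rewarding outcome, and put

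$$I_j=\mathbf 1\{U_k=u\},\qquad p^j_t=P(I_j=1\mid\mathcal F_t),\qquad h^\star_{t,j}=P(A_t=\cdot\mid\mathcal F_t,I_j=1).$$

We set $h^\star_{t,j}=\pi_t$ if $p^j_t=0$. This is HDCA's delay-conditioned posterior.

A *hindsight model* $h$ specifies $\mathcal F_t$-measurable action distributions $h_{t,j}$. It has *load* $m$ if $\sum_jI_j\mathbf 1\{h_{t,j}\ne\pi_t\}\le m$ almost surely for every $t$. Write $\|h\|_I^2=\sum_{t,j}I_j|h_{t,j}|^2$.

**Assumption 3.3.1 (Outcome dependence $\kappa$).** For every $t$ and every $y\in(0,\infty)^{\mathcal J}$,

$$\mathbb E\Big[\prod_jy_j^{I_j/\kappa}\,\Big|\,\mathcal F_t\Big]\le\exp\Big(\frac1\kappa\sum_jp_t^j(y_j-1)\Big).$$

By the AM–GM inequality, this holds if the outcomes split, given $\mathcal F_t$, into independent groups, in each of which at most $\kappa$ outcomes occur. Only realized outcomes are counted. Thus one treasure with an arbitrary random arrival time has $m=\kappa=1$.

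**Theorem 3.3.2 (Hindsight learning from one trajectory).** *Suppose Assumption 3.3.1 holds, and let $\mathcal H$ be a finite class of models with load $m\ge1$. Let $\widehat h$ minimize the Brier loss $\sum_{t,j}I_j|h_{t,j}-e_{A_t}|^2$ over $\mathcal H$, where $e_a$ is the unit vector of action $a$. Then*

$$\mathbb E\|\widehat h-h^\star\|_I^2\lesssim\min_{h\in\mathcal H}\mathbb E\|h-h^\star\|_I^2+\big(m+\kappa\log^2(2N)\log|\mathcal J|\big)\log(2|\mathcal H|).$$

The proof is in Appendix D. No lower bound on action or outcome probabilities is required, so the theorem covers rare outcomes.

### 3.4 Policy Improvement

Now consider episodes of length $T\ge2$ with a fixed initial state and expected return $J(\pi)\in[0,T]$. Take $D=T$, and write $C^\pi$ for the credit under a policy $\pi$. Call $\pi$ *$(m,\zeta)$-sparse* if some model $f$ of width $m$ satisfies $|C^\pi_t(a)-f_t(a)|_1\le\zeta$ for all $t$ and $a$. For two policies, define

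$$\mathsf X=\mathbb E_\pi\sum_t\chi^2(\pi'_t\|\pi_t),\qquad \mathsf K=\mathbb E_\pi\sum_t\mathrm{KL}(\pi_t\|\pi'_t).$$

**Theorem 3.4.1 (Logarithmic trust-region penalty).** *Suppose $\pi$ and $\pi'$ are $(m,\zeta)$-sparse, $\mathsf X$ and $\mathsf K$ are finite, and Assumption 2.1 holds under $\pi'$. Then*

$$\Big|J(\pi')-J(\pi)-\mathbb E_\pi\sum_t\langle\pi'_t,\bar C^\pi_t\rangle\Big|\le L\sqrt{m\kappa\,\mathsf X\mathsf K}+2\zeta\sqrt{T\mathsf X}.$$

The classical arguments (Kakade & Langford, 2002; Schulman et al., 2015) need no structural assumption but have a factor of order $T$ where this bound has $L$.

We combine this bound with conservative policy iteration. Let $\Delta$ be the set of action distributions with all entries at least $\pi_{\min}\in(0,1/|\mathcal A|]$, and define the remaining per-step advantage

$$\mathrm{gap}(\pi)=\frac1T\,\mathbb E_\pi\sum_t\max_{\nu\in\Delta}\langle\nu,\bar C^\pi_t\rangle .$$

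Start from the uniform policy. In each iteration, collect $n$ episodes and fit Equation (1) to their concatenation. Let $\gamma_t\in\Delta$ be greedy for the fitted advantages, and replace $\pi_t$ by $(1-\alpha)\pi_t+\alpha\gamma_t$.

**Corollary 3.4.2 (Environment steps).** *Fix $\varepsilon\in(0,1)$ and $\zeta=\varepsilon\sqrt{\pi_{\min}/m}$. Suppose that every policy the algorithm can visit satisfies the following.*

1. *Assumption 2.1 holds with $\kappa\ge m$.*
2. *We are given at most $F$ single-episode models of width $m$, one of which witnesses $(m,\zeta)$-sparsity.*
3. *For any two of these models, the single-episode quantity $x=\|\bar f-\bar f'\|^2/(4m^2)$ satisfies $\mathbb Ee^{-x/\tau}\le e^{-\mathbb Ex/(2\tau)}$.*

*Then, for suitable $\alpha$ and $n$, a uniformly chosen iterate has $\mathbb E\,\mathrm{gap}\lesssim\varepsilon$ after a number of environment steps of order*

$$\frac{L\sqrt{m\kappa}}{\pi_{\min}\varepsilon^2}\Big(T+\frac{(m\kappa L^2+\tau m^2)\log(2F)}{\pi_{\min}\varepsilon^2}\Big).$$

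The proofs are in Appendix E. Condition 3 measures how quickly fresh inputs are seen and does not involve the rewards being predicted. Since $e^{-y}\le1-y/2$ on $[0,1]$, it always holds with $\tau=T$. It holds with $\tau=1$ when the $T$ summands of $x$ are independent. In that case the horizon enters only through logarithms and the need to finish one episode per iteration.

## 4 Diagnostic Tasks

Two families of tasks give the lower bounds. Each is an MDP whose state is the history, with actions $\pm1$ and the uniform policy. A trajectory contains $b$ independent blocks of length at most $D$, followed by idle steps. Each block has its own unknown sign $\omega\in\{\pm1\}$. Rewards are zero unless stated otherwise. The proofs are in Appendix F.

### 4.1 The Squared Logarithm Is Necessary

A block of `Fading-news` has $\ell=\lfloor\sqrt D\rfloor$ rounds, each with $\lfloor\kappa/m\rfloor$ decisions. After round $r$, the environment reveals independent news $\eta_r\sim\mathcal N\big(\omega/(2\sqrt\ell),1\big)$. After the last round, each decision $\xi$ of round $r$ is paid $m$ times, with reward

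$$\frac12+\frac{\xi\sin G_r}{8},\qquad G_r=\sum_{i=r}^{\ell}\frac{\eta_i}{i-r+1}.$$

**Theorem 4.1.1 (Matching lower bound).** *Let $1\le m\le\kappa\le\sqrt D/2$ be integers and let $N\ge bD$. The $2^b$ instances of `Fading-news` satisfy Assumption 2.1, and their credits form a class of width $m$ and reach $D$. Every advantage estimator $\widehat g$ has, on some instance,*

$$\mathbb E\|\widehat g-\bar C^\star\|^2\gtrsim m\kappa\,b\log^2D .$$

The harmonic weights enlarge a barely detectable drift in the news by a factor $\log D$. The rewards still remain weakly dependent. Past decisions respond to future news through the Hilbert matrix, which is bounded, and future decisions carry independent signs.

### 4.2 Pooling Has a Linear Cost

A block of `Shuffled-payouts` has $w=\lfloor D/2\rfloor$ decisions $\xi_1,\dots,\xi_w$ followed by $w$ conditionally independent payouts. Payout $k$ is Bernoulli with mean $\frac12+\omega\vartheta\,\xi_{\sigma(k)}$. Here $\sigma$ is a permutation specific to the block and $\vartheta$ is a small universal constant.

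**Theorem 4.2.1 (Lower bound for pooled information).** *Let $N\ge bD$. Every instance of `Shuffled-payouts` has $m=\kappa=1$, and its advantages and pooled hindsight posteriors depend only on the $b$ signs. Every advantage estimator has worst-case error $\mathbb E\|\widehat g-\bar C^\star\|^2\gtrsim Db$ in each of the following cases.*

1. *It sees the whole trajectory, but the permutations are unknown.*
2. *The permutations are known, but it sees only the actions and each block's total reward.*

In the first case, the learner holds a correct class of $2^b$ pooled models and still pays for the full delay. In the second, retaining the reward times would reduce the error to $O(b\log^2D)$, by Theorem 3.2.1.

## 5 Conclusion

For sparse credit and weakly dependent rewards, a delay $D$ multiplies the minimax cost of credit estimation by $\log^2D$, whereas pooling can multiply it by $D$.

The matching bounds concern estimation at the visited states under a given policy. The dependence level $\kappa$ is large when one uncertain event moves many rewards together. Theorem 3.3.2 uses the Brier loss in place of HDCA's cross-entropy, and we have not shown that its logarithms are tight. Corollary 3.4.2 assumes its conditions along the iterates and gives local optimality. It does not address exploration.

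## References

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

Anonymous. Time and cause: Reliability-adaptive hybrid credit assignment in reinforcement learning. Under review at *ICLR*, 2027.

J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.

I. Bojinov and N. Shephard. Time series experiments and causal estimands: exact randomization tests and trading. *JASA*, 2019.

A. Boruvka, D. Almirall, K. Witkiewitz, and S. Murphy. Assessing time-varying causal effect moderation in mobile health. *JASA*, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Harutyunyan et al. Hindsight credit assignment. *NeurIPS*, 2019.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

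Y. Li, R. Wang, and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.

Z. Lin and P. Ding. Unifying regression-based and design-based causal inference in time-series experiments. arXiv:2510.22864, 2025.

K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 1996.

A. Meulemans, S. Schug, S. Kobayashi, N. Daw, and G. Wayne. Would I have gotten that reward? Long-term credit assignment by counterfactual contribution analysis. *NeurIPS*, 2023.

F. Nazarov, G. Pisier, S. Treil, and A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.*, 2002.

H.-R. Pan, N. Gürtler, A. Neitz, and B. Schölkopf. Direct advantage estimation. *NeurIPS*, 2022.

Y. Qin, Y. Li, F. Pasqualetti, M. Fazel, and S. Oymak. Stochastic contextual bandits with long horizon rewards. *AAAI*, 2023.

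D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

I. Ziemann, H. Sandberg, and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. *COLT*, 2022.

## A Related Work

The variance theorem of Meulemans et al. (2023) uses exact coefficients, one rewarded step and one optimized decision. Anonymous (2027) identifies the dilution caused by pooling and quantifies it for independent tuples. We bound the learning error on dependent data, and our pooling bound applies to all estimators. Guarantees for eligibility traces depend on the mixing time (Baxter & Bartlett, 2001). Horizon-free results such as Li et al. (2021) bound the total reward by one and count episodes, whereas our rewards are dense and we count steps.

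The closest statistical result is that of Qin et al. (2023). They avoid polynomial dependence on the delay in a linear contextual bandit with independent contexts and a fixed sparse reward filter. They obtain regret bounds, which we do not. Our estimation bound allows nonlinear dynamics, interacting actions, history-dependent delays and arbitrary finite classes.

Lagged effects also appear in randomized time-series experiments (Boruvka et al., 2018; Bojinov & Shephard, 2019; Lin & Ding, 2025). The centering of actions in Equation (1) is familiar from that literature and from Pan et al. (2022).

Several proof ideas are borrowed:

- Deriving concentration from a change of measure is Marton's (1996) method.
- Conditioning on the selected model follows Russo & Zou (2016) and Xu & Raginsky (2017). Ziemann et al. (2022) use information bounds of this kind for one-step prediction from a single trajectory.
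- Assumption 3.3.1 is a conditional variant of entropic independence (Anari et al., 2022).
- The dyadic decomposition goes back to Rademacher and Menshov. Lemma 3.1.1 is an entropic relative of the vector Carleson embedding. Nazarov et al. (2002) showed that this embedding has a logarithmic loss in the dimension, and `Fading-news` adapts their Hilbert-kernel example.

The standard concentration and information inequalities used below can be found in Boucheron et al. (2013).

## B Concentration of Overlapping Pairs

Set $\mathcal F_t=\mathcal F_N$ and $M_t=R$ for $t>N$. Abbreviate $\mathrm{KL}=\mathrm{KL}(Q\|P)$. For $u\le v$, let $K(u,v)$ be this divergence on $\mathcal F_v$ minus its value on $\mathcal F_u$. These numbers are nonnegative, and their sum over disjoint intervals is at most $\mathrm{KL}$. The conditional Donsker–Varadhan inequality states that, for bounded $\mathcal F_v$-measurable $X$,

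$$\mathbb E_Q\big[X-\log\mathbb E(e^X\mid\mathcal F_u)\big]\le K(u,v).\tag{2}$$

### B.1 Stability of credit

*Proof of Lemma 3.1.1.* Let $b_{u,v}=\mathbb E_Q[M_v-M_u\mid\mathcal F_u]$. Jensen's inequality and Assumption 2.1 give

$$\mathbb E[\exp\langle c,M_v-M_u\rangle\mid\mathcal F_u]\le\exp(\kappa|c|^2/8)$$

for bounded $\mathcal F_u$-measurable $c$. Applying (2) to $X=\langle c,M_v-M_u\rangle$ with $c=4b_{u,v}/\kappa$ yields

$$\mathbb E_Q|b_{u,v}|^2\le\tfrac12\kappa K(u,v).\tag{3}$$

For $0\le l<L$, let $t_l$ be the least multiple of $2^l$ that is at least $t+1$. Set $t_L=t_{L-1}+2^{L-1}$. Then $t_0=t+1$ and $t_L\ge t+D+1$, so

$$\Pi_t(R-M_{t+1})=\Pi_t\sum_{l<L}(M_{t_{l+1}}-M_{t_l}).$$

Since $t_l\ge t+1$, the tower property gives $\Pi_td_t=\Pi_t\sum_{l<L}d_{t,l}$, where

$$d_{t,l}=\mathbb E_Q[b_{t_l,t_{l+1}}\mid\mathcal F_{t+1}]-\mathbb E_Q[b_{t_l,t_{l+1}}\mid\mathcal F_t].$$

Fix $l$. All source times with $t_l=v$ share the same value $t_{l+1}=v'\in\{v,v+2^l\}$. Their vectors $d_{t,l}$ are distinct $Q$-martingale increments of $b_{v,v'}$, so

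$$\sum_{t:\,t_l=v}\mathbb E_Q|d_{t,l}|^2\le\mathbb E_Q|b_{v,v'}|^2 .$$

The intervals $(v,v']$ are disjoint. By (3), $\sum_t\mathbb E_Q|d_{t,l}|^2\le\frac12\kappa\,\mathrm{KL}$. Minkowski's inequality over the $L$ scales completes the proof. ∎

### B.2 The exponential inequality

*Proof of Theorem 3.1.2.* Let $Y=\lambda Z(\phi)-\Lambda\lambda^2\|\phi\|^2$, which is bounded, and take $dQ/dP\propto e^Y$. Then $\log\mathbb Ee^Y=\mathbb E_QY-\mathrm{KL}$. It suffices to prove $\mathbb E_QY\le\mathrm{KL}$.

Define

$$\beta_t=\mathbb E_Q[R-M_{t+1}\mid\mathcal F_t],\qquad v_t=\sum_a\pi_t(a)|\phi_t(a)|^2,$$

$$X_t=\langle\phi_t(A_t),M_{t+1}+\beta_t\rangle-\mathbb E[\langle\phi_t(A_t),R\rangle\mid\mathcal F_t].$$

Because $\phi_t$ is centered and $\beta_t$ is $\mathcal F_t$-measurable, $\mathbb E[X_t\mid\mathcal F_t]=0$. The entries of $M_{t+1}+\beta_t$ have magnitude at most two, so the width condition gives

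$$|X_t|\le4m,\qquad\mathbb E[X_t^2\mid\mathcal F_t]\le4mv_t .$$

Since $\mathbb E_Q[R\mid\mathcal F_{t+1}]=M_{t+1}+\beta_t+d_t$,

$$\mathbb E_QZ(\phi)=\mathbb E_Q\sum_t\big(X_t+\langle\phi_t(A_t),\Pi_td_t\rangle\big).$$

Use $\lambda\langle x,y\rangle\le\frac14\lambda^2\kappa L^2|x|^2+|y|^2/(\kappa L^2)$ and Lemma 3.1.1 to obtain

$$2\lambda\,\mathbb E_QZ(\phi)\le\mathrm{KL}+\mathbb E_Q\sum_tW_t,\qquad W_t=2\lambda X_t+\frac{\Lambda\lambda^2}{40}|\phi_t(A_t)|^2 .$$

As $\lambda\le1/\Lambda$ and $\Lambda\ge20m$, the two terms of $W_t$ have magnitudes at most $2/5$ and $1/800$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ therefore gives

$$\log\mathbb E[e^{W_t}\mid\mathcal F_t]\le\Big(\frac{\Lambda}{40}+32m+\frac{\Lambda}{16000}\Big)\lambda^2v_t\le2\Lambda\lambda^2v_t .$$

By (2), $\mathbb E_Q\sum_tW_t\le\mathrm{KL}+2\Lambda\lambda^2\,\mathbb E_Q\|\phi\|^2$. Combining the two bounds proves $\mathbb E_QY\le\mathrm{KL}$. ∎

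## C Learning Delay-Resolved Credit

*Proof of Theorem 3.2.1.* Centering gives

$$\mathbb E[\langle f_t(A_t),R\rangle\mid\mathcal F_t]=\sum_a\pi_t(a)\langle f_t(a),C^\star_t(a)\rangle .$$

The objective in (1) thus equals $\|f-C^\star\|^2-\|C^\star\|^2-2Z(f)$. Hence

$$\|\widehat f-C^\star\|^2\le\|f^\circ-C^\star\|^2+2\big(Z(\widehat f)-Z(f^\circ)\big),\tag{4}$$

where $Z(\widehat f)$ means $Z(f)$ evaluated at $f=\widehat f$.

For each $f\in\mathcal C$, the model $\phi=(f-f^\circ)/2$ has width $2m$. Apply Theorem 3.1.2 with $2\kappa$ in place of $\kappa$, so that $\Lambda=40\kappa L^2$, and take $\lambda=1/(4\Lambda)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $f\in\mathcal C$ satisfies

$$2\big(Z(f)-Z(f^\circ)\big)\le\tfrac14\|f-f^\circ\|^2+16\Lambda\log(|\mathcal C|/\delta).$$

Insert this in (4), use $\frac14\|f-f^\circ\|^2\le\frac12\|f-C^\star\|^2+\frac12\|f^\circ-C^\star\|^2$, and rearrange. This proves the first claim.

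If $f^\circ=C^\star$, then Cauchy–Schwarz gives $\|\bar{\widehat f}-\bar C^\star\|^2\le2m\|\widehat f-C^\star\|^2$. Integrating the tail proves the second claim. ∎

## D Learning the Hindsight Posterior

Let $\psi(x)=x\log x-x+1$, so that $\psi(x)\ge(\sqrt x-1)^2$. Suppose $\mu'\ll\mu$ are finite measures on $\mathcal F_v$, under which $A_t$ has conditional laws $h'_t$ and $h_t$ given $\mathcal F_t$. Then

$$\sum_{t<v}\int|h'_t-h_t|^2\,d\mu'\le\int\psi(d\mu'/d\mu)\,d\mu .\tag{5}$$

Indeed, $|h'-h|^2\le2\,\mathrm{TV}(h',h)^2\le\mathrm{KL}(h'\|h)$. By the chain rule, the left side of (5) is at most the mass of $\mu'$ times the divergence between the normalized measures. The right side equals that product plus a nonnegative term depending on the two masses.

For a law $Q$, write $\pi^Q_t$ for its action kernel and $h^Q_{t,j}$ for its hindsight posterior. Set $h^Q_{t,j}=\pi^Q_t$ where the conditioning event has probability zero.

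### D.1 Stability of the posterior

**Lemma D.1.1.** *Suppose Assumption 3.3.1 holds and $\mathrm{KL}(Q\|P)<\infty$. Let $\chi_{t,j}\in\{0,1\}$ be $\mathcal F_t$-measurable with $\sum_j\chi_{t,j}I_j\le2m$ $P$-almost surely. Put $x_j=\sum_t\chi_{t,j}|h^Q_{t,j}-h^\star_{t,j}|^2$. For every $B>0$,*

$$\mathbb E_Q\sum_jI_j\min(B,x_j)\le\Big(\sqrt{2m}+(1+\sqrt B)\lceil\log_2N\rceil\sqrt\kappa\Big)^2\mathrm{KL}.$$

*Proof.* Pad $N$ to a power of two with deterministic steps on which $\chi=0$. For $t<v$, let $h^v_{t,j}$ be the law of $A_t$ given $\mathcal F_t$ under the measure $p^j_v\,dQ$. Define

$$\rho_j(u,v)^2=\min\Big(B,\sum_{u\le t<v}\chi_{t,j}|h^v_{t,j}-h^\star_{t,j}|^2\Big),\qquad\Phi(u,v)=\mathbb E_Q\sum_jp^j_v\,\rho_j(u,v)^2 .$$

Since $p^j_N=I_j$, the quantity to be bounded is $\Phi(0,N)$.

*Single steps.* Let $\widetilde Q$ agree with $Q$ on $\mathcal F_t$ and follow $P$ afterward. Let $q=dQ/d\widetilde Q$ on $\mathcal F_{t+1}$. Under $\chi_{t,j}p^j_{t+1}\,d\widetilde Q$, the action kernel at time $t$ is $h^\star_{t,j}$. Also $\sum_j\chi_{t,j}p^j_{t+1}\le2m$, by taking conditional expectations in the hypothesis. Hence (5) gives

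$$\Phi(t,t+1)\le\mathbb E_{\widetilde Q}\Big[\psi(q)\sum_j\chi_{t,j}p^j_{t+1}\Big]\le2m\,K(t,t+1).$$

*Merging intervals.* Fix $u<v<w$, and abbreviate $p_j=p^j_v$ and $p'_j=\mathbb E_Q[p^j_w\mid\mathcal F_v]$. Note that $p_j=0$ implies $p'_j=0$. For bounded $\mathcal F_v$-measurable $c$, Jensen's inequality and Assumption 3.3.1 give

$$\log\mathbb E\Big[\exp\Big(\frac1\kappa\sum_jc_jp^j_w\Big)\,\Big|\,\mathcal F_v\Big]\le\frac1\kappa\sum_jp_j(e^{c_j}-1).$$

Apply (2) with $c_j$ equal to $\log(p'_j/p_j)$ clipped to $[-r,r]$, and with $c_j=0$ where $p_j=0$. Monotone convergence as $r\to\infty$ yields

$$\mathbb E_Q\sum_jp_j\,\psi(p'_j/p_j)\le\kappa K(v,w).$$

Put $e_j^2=\sum_{u\le t<v}|h^w_{t,j}-h^v_{t,j}|^2$. Before time $v$, the action kernels of $p'_j\,dQ$ and $p_j\,dQ$ are $h^w_{t,j}$ and $h^v_{t,j}$. The last display, (5) and the lower bound on $\psi$ therefore imply

$$\mathbb E_Q\sum_jp'_je_j^2\le\kappa K(v,w),\qquad\mathbb E_Q\sum_j\Big(\sqrt{p'_j}-\sqrt{p_j}\Big)^2\le\kappa K(v,w).$$

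The triangle inequality gives $\rho_j(u,w)^2\le(\rho_j(u,v)+e_j)^2+\rho_j(v,w)^2$. The first term is $\mathcal F_v$-measurable, so its weight $p^j_w$ can be replaced by $p'_j$ in expectation. Moreover,

$$\sqrt{p'_j}\,\big(\rho_j(u,v)+e_j\big)\le\sqrt{p_j}\,\rho_j(u,v)+\sqrt B\,\Big|\sqrt{p'_j}-\sqrt{p_j}\Big|+\sqrt{p'_j}\,e_j .$$

Minkowski's inequality now gives

$$\Phi(u,w)\le\Big(\sqrt{\Phi(u,v)}+(1+\sqrt B)\sqrt{\kappa K(v,w)}\Big)^2+\Phi(v,w).$$

Let $\Phi_l$ be the sum of $\Phi$ over dyadic intervals of length $2^l$. The single-step bound gives $\Phi_0\le2m\,\mathrm{KL}$. One more use of Minkowski's inequality gives

$$\sqrt{\Phi_{l+1}}\le\sqrt{\Phi_l}+(1+\sqrt B)\sqrt{\kappa\,\mathrm{KL}} .$$

Iterating proves the lemma. ∎

### D.2 The total credit of one outcome

**Lemma D.2.1.** *For any law $Q$, let $\Gamma^Q_j=\sum_t|h^Q_{t,j}-\pi^Q_t|^2$. Then $\mathbb E_Q[I_j\exp(\Gamma^Q_j/4)]\le1$.*

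*Proof.* Assume $Q(I_j=1)>0$, and define

$$a_t=\sum_a\sqrt{h^Q_{t,j}(a)\pi^Q_t(a)},\qquad W=\prod_t\frac{h^Q_{t,j}(A_t)}{\pi^Q_t(A_t)} .$$

The bound $\mathrm{TV}^2\le1-a_t^2$ gives $|h^Q_{t,j}-\pi^Q_t|^2\le-4\log a_t$. Thus $\exp(\Gamma^Q_j/4)\le1/\prod_ta_t$.

By successive conditioning, $W^{1/2}/\prod_ta_t$ has mean one under $Q$, and $W^{-1/2}/\prod_ta_t$ has mean one under $Q(\cdot\mid I_j=1)$. The claim follows from $2I_j\le W^{1/2}+I_jW^{-1/2}$. ∎

### D.3 The learning guarantee

*Proof of Theorem 3.3.2.* Let $h^\circ$ attain the minimum in the statement, and call that minimum $E_0^2$. For each model $h$ selected with positive probability, take

$$Q=P(\cdot\mid\widehat h=h),\qquad\chi_{t,j}=\mathbf 1\{h_{t,j}\ne h^\circ_{t,j}\}.$$

The load condition gives $\sum_j\chi_{t,j}I_j\le2m$. Below, we average over $h$ with weights $P(\widehat h=h)$. The laws $Q$ average to $P$. Their divergences from $P$ average to the entropy of $\widehat h$, which is at most $\log|\mathcal H|$.

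We first remove the cap in Lemma D.1.1. Let $y_j=\sum_t\chi_{t,j}|\pi^Q_t-\pi_t|^2$. Then $x_j\le3(\Gamma^Q_j+\Gamma^P_j+y_j)$, and so

$$x_j\le\min(B,x_j)+3(\Gamma^Q_j-B/6)_++3(\Gamma^P_j-B/6)_++3y_j .$$

Choose $B=24\log|\mathcal J|$, so that $(\Gamma-B/6)_+\le4e^{\Gamma/4}/|\mathcal J|$. Multiply by $I_j$, sum over $j$, take $Q$-expectations and average over $h$. By Lemma D.2.1, applied to each $Q$ and to $P$, the two middle terms contribute at most $24$. Pinsker's inequality and the chain rule give $\mathbb E_Q\sum_jI_jy_j\le2m\,\mathrm{KL}$. Thus the average $E_1^2$ of $\mathbb E_Q\sum_jI_jx_j$ satisfies

$$E_1^2\lesssim\big(m+\kappa\log^2(2N)\log|\mathcal J|\big)\log(2|\mathcal H|).$$

Under $Q$, the loss of $h$ is almost surely at most that of $h^\circ$. Terms with $\chi=0$ cancel, and $h^Q_{t,j}$ is the conditional mean of $e_{A_t}$ given $\mathcal F_t$ and $I_j=1$. Therefore

$$\mathbb E_Q\sum_{t,j}\chi_{t,j}I_j|h_{t,j}-h^Q_{t,j}|^2\le\mathbb E_Q\sum_{t,j}\chi_{t,j}I_j|h^\circ_{t,j}-h^Q_{t,j}|^2 .$$

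After averaging, the right side is at most $(E_0+E_1)^2$. Since $h-h^\circ$ vanishes where $\chi=0$, the triangle inequality gives $(\mathbb E\|\widehat h-h^\circ\|_I^2)^{1/2}\le2(E_0+E_1)$. Hence $(\mathbb E\|\widehat h-h^\star\|_I^2)^{1/2}\le3E_0+2E_1$. ∎

## E Policy Improvement

### E.1 The trust-region bound

*Proof of Theorem 3.4.1.* Let $P$ be the law under $\pi'$ and $Q$ the law under $\pi$, so that $\mathrm{KL}(Q\|P)=\mathsf K$. The two laws share the environment kernel. Telescoping the forecasts $M_t$ of $P$ under $Q$ gives

$$J(\pi)-J(\pi')=\mathbb E_Q\sum_t\bar C^{\pi'}_t(A_t).$$

Each advantage is centered under its own policy. The expression to be bounded is therefore

$$\mathbb E_Q\sum_t\sum_a\big(\pi'_t(a)-\pi_t(a)\big)\langle\mathbf 1,H_t(a)\rangle,\qquad H_t=C^{\pi'}_t-C^\pi_t .$$

Let $B_t$ be the union of the supports of the two sparse models, so that $|B_t|\le2m$. Outside $B_t$, the vector $H_t(a)$ has $\ell_1$ norm at most $2\zeta$. Since $|\pi'_t-\pi_t|_1^2\le\chi^2(\pi'_t\|\pi_t)$, these coordinates contribute at most $2\zeta\sqrt{T\mathsf X}$ in absolute value.

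The shared kernel also implies that $\mathbb E_Q[d_t\mid\mathcal F_t,A_t=a]+H_t(a)$ does not depend on $a$. The coordinates in $B_t$ thus contribute

$$-\mathbb E_Q\sum_t\Big(\frac{\pi'_t(A_t)}{\pi_t(A_t)}-1\Big)\langle\mathbf 1_{B_t},d_t\rangle .$$

By Cauchy–Schwarz and Lemma 3.1.1, its magnitude is at most $\big(\mathsf X\cdot2m\cdot\frac12\kappa L^2\mathsf K\big)^{1/2}$. ∎

### E.2 The number of environment steps

*Proof of Corollary 3.4.2.* Choose

$$\alpha=\frac{\pi_{\min}\varepsilon}{L\sqrt{m\kappa}},\qquad n=\Big\lceil\frac{(m\kappa L^2+\tau m^2)\log(2F)}{T\pi_{\min}\varepsilon^2}\Big\rceil .$$

Condition on the current policy, and let $f^\circ$ witness its sparsity. The concatenated episodes satisfy Assumption 2.1 by independence. Let $x_i(f)=\|\bar f-\bar f^\circ\|^2/(4m^2)$ on episode $i$, and let $\mu(f)=\mathbb Ex_i(f)$. Theorem 3.2.1 and Cauchy–Schwarz give

$$4m^2\,\mathbb E\sum_ix_i(\widehat f)\lesssim m\,nT\zeta^2+m\kappa L^2\log(2F).$$

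By Condition 3, the variable $\exp\big(n\mu(f)/(2\tau)-\sum_ix_i(f)/\tau\big)$ has mean at most one for each $f$. Summing over the class and applying Jensen's inequality gives

$$n\,\mathbb E\mu(\widehat f)\le2\,\mathbb E\sum_ix_i(\widehat f)+2\tau\log F .$$

On a fresh episode, it follows that $T^{-1}\mathbb E\|\bar{\widehat f}-\bar C^\pi\|^2\lesssim\pi_{\min}\varepsilon^2$.

At a given state, the greedy choice $\gamma_t$ loses at most $\sqrt2$ times the Euclidean error of the advantage vector. Since $\pi_t\ge\pi_{\min}$, its expected advantage per step is at least $\mathrm{gap}(\pi)-O(\varepsilon)$.

The old and new policies both take values in $\Delta$, so $\mathsf X,\mathsf K\le2\alpha^2T/\pi_{\min}$. The penalty in Theorem 3.4.1 is then at most $5\alpha\varepsilon T$. Therefore

$$\mathbb E[J(\pi')-J(\pi)]\ge\alpha T\big(\mathrm{gap}(\pi)-O(\varepsilon)\big).$$

Sum over $\lceil1/(\alpha\varepsilon)\rceil$ iterations and use $0\le J\le T$. The average gap is $O(\varepsilon)$, and each iteration uses $nT$ steps. ∎

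## F Lower Bounds

Both proofs use Assouad's argument. Draw the $b$ signs independently and uniformly. Suppose that, in each block, the two laws of the observed data are within total variation $1/2$ and the two advantage functions are at distance at least $2\delta$. The test that picks the candidate nearer to $\widehat g$ errs with probability at least $1/4$. An error implies a squared loss of at least $\delta^2$ on that block. The worst-case risk is thus at least $b\delta^2/4$.

### F.1 Fading-news

*Proof of Theorem 4.1.1.* Put $q=\lfloor\kappa/m\rfloor$. A block uses $\ell q(1+m)\le2\ell\kappa\le D$ steps.

*Credit.* During round $r$, the variable $G_r$ is independent of the history and the action. A decision $\xi$ therefore has credit $\xi\,\mathbb E[\sin G_r]/8$ on each of its $m$ payouts and zero credit elsewhere. All other actions have zero credit. This proves the claims about width and reach.

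*Reward dependence.* Fix $t$ and $c$. Let $c'$ be the part of $c$ on payouts of decisions not yet taken. Conditional on $\mathcal F_t$ and all news, those decisions are independent uniform signs. Their contribution to $\langle c,R-M_t\rangle$ is centered and has exponential moment at most $\exp(m|c'|^2/128)$.

Any other undetermined payout belongs to a decision already taken in a block whose rounds are still in progress. Suppose that block is in round $k$, and let $c''$ be the part of $c$ on these payouts. Up to a constant, their contribution is

$$V=\frac18\sum_{r\le k}y_r\sin G_r .$$

Here $y$ is $\mathcal F_t$-measurable, and $|y|^2\le qm|c''|^2\le\kappa|c''|^2$ by Cauchy–Schwarz. For the unrevealed news $\eta_i$, with $i\ge k$,

$$\frac{\partial V}{\partial\eta_i}=\frac18\sum_{r\le k}\frac{y_r\cos G_r}{(i-k)+(k-r)+1}.$$

By Hilbert's inequality, the matrix $\big(1/(i+j+1)\big)_{i,j\ge0}$ has operator norm less than four. So $V$ is $|y|/2$-Lipschitz in the news. A centered $a$-Lipschitz function of independent unit-variance Gaussians has exponential moment at most $e^{a^2/2}$, which here is at most $\exp(\kappa|c''|^2/8)$. Integrating first over the untaken decisions and then over the news proves Assumption 2.1.

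*Indistinguishability.* The two laws of a block differ only in the means of $\ell$ Gaussians, each by $1/\sqrt\ell$. Their divergence is at most $1/2$, so their total variation is at most $1/2$.

*Separation.* Let $H_k=\sum_{i\le k}1/i$. The Gaussian $G_r$ has variance at most two. Its mean is $\omega H_{\ell-r+1}/(2\sqrt\ell)$, which has magnitude at most one. Since $\mathbb E\sin G_r=e^{-\operatorname{Var}(G_r)/2}\sin(\mathbb EG_r)$,

$$\omega\,\mathbb E\sin G_r\ge\frac{H_{\ell-r+1}}{4e\sqrt\ell}.$$

The two advantage functions are negatives of each other. We may therefore take

$$\delta^2=q\sum_{r=1}^\ell\Big(\frac m8\,\mathbb E\sin G_r\Big)^2\gtrsim\frac{qm^2}{\ell}\sum_{k=1}^\ell H_k^2\gtrsim m\kappa\log^2D ,$$

using $qm\ge\kappa/2$ and $H_k\ge\log(1+k)$. Assouad's argument completes the proof. ∎

### F.2 Shuffled-payouts

*Proof of Theorem 4.2.1.* Each payout depends on a different decision. The remaining payouts are thus independent given any history, and $m=\kappa=1$.

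A decision $\xi$ has advantage $\omega\vartheta\xi$, so $\delta^2=w\vartheta^2$. During the decisions, the expected future count of each reward value does not depend on the permutations. These counts determine the pooled posterior by Bayes' rule. At all other steps, the pooled posterior equals the policy.

In the first case, draw the permutations independently and uniformly. Given a block's actions and total reward, its payouts are then uniformly arranged, whatever the sign. The actions and totals are therefore sufficient statistics, and the first case reduces to the second.

Condition on the decisions of a block. Put $r=|\sum_i\xi_i|$ and $k=(w-r)/2$. Under either sign, the total reward is a sum of three independent parts:

- a $\mathrm{Bin}(k,\frac12+\vartheta)$ variable;
- a $\mathrm{Bin}(k,\frac12-\vartheta)$ variable;
- $r$ Bernoulli variables, whose common mean changes by $2\vartheta$ with the sign.

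Couple the two versions of the third part so that their expected absolute difference is $2\vartheta r$. For $\vartheta\le1/4$, the first part is unimodal, with largest atom at most $c_0/\sqrt{k+1}$ for a universal constant $c_0$. Shifting it by one therefore changes its law by at most that amount in total variation. The conditional total variation between the two signs is at most $2c_0\vartheta r/\sqrt{k+1}$.

If $r\le w/2$, then $r/\sqrt{k+1}\le2r/\sqrt w$. Otherwise $r/\sqrt{k+1}\le2r^2/w$. Since $\mathbb Er^2=w$, the unconditional total variation is at most $8c_0\vartheta$. Take $\vartheta=\min\{1/4,1/(16c_0)\}$. Assouad's argument gives risk at least $bw\vartheta^2/4\gtrsim Db$. ∎
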